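# Pareto tails of mean-variance efficient portfolios with bounded random parameters in an incomplete market

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the tail index of mean-variance efficient wealth in a class of incomplete markets with bounded random parameters. The parameters depend smoothly on a uniformly elliptic diffusion factor and on a regime. At finitely many fixed dates, the regime is reset according to the side of a smooth hypersurface on which the factor lies. We prove that, on a logarithmic scale, the density of the *variance-optimal martingale measure* has a power tail of index

$$
q^*=\inf\left\{1+\frac{\sqrt{1+4\pi^2/\Delta^2}}{2\rho\sqrt{1-\rho^2}}\right\}\in(2,\infty].
$$

The infimum runs over the points of the hypersurfaces. Here $\Delta$ is the jump in the logarithm of the solution of the *stochastic Riccati equation*, and $\rho$ is the correlation between the stocks and the normal motion of the factor. When the interest rate is deterministic, every efficient portfolio that earns more than the bond on average has bounded gains and a loss tail of index $q^*$. For random interest rates as well, quadratic hedging is bounded in $L^q$ when $q^*/(q^*-1)<q<q^*$, and unbounded outside the closure of this interval. Every index in $(2,\infty)$ occurs in an example with one stock and one reset date, for which we obtain exact Pareto asymptotics.

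**Key words**– mean-variance portfolio selection; quadratic hedging; incomplete markets; stochastic Riccati equation; variance-optimal martingale measure; tail index; reverse Hölder inequality.

## 1 Introduction

The subject of this paper is the distribution of the wealth of a mean-variance investor in an incomplete market. We work in the model of Lim (2004), where the interest rate, appreciation rates and volatilities are bounded random processes. Lim solves the quadratic hedging and mean-variance problems in terms of the solution $(p(\cdot),\Lambda(\cdot))$ of a *stochastic Riccati equation* (SRE); see also Kohlmann and Tang (2002). He observes that $\Lambda(\cdot)/p(\cdot)$, which enters both the optimal portfolio and the pricing measure, is typically unbounded. We ask what this does to the investor. The mean and variance of an efficient portfolio are known, but how likely is a very large loss?

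In a complete market with bounded parameters (Lim and Zhou (2002)), efficient wealth has moments of all orders. In an incomplete market the question leads to the *variance-optimal martingale measure* (VMM) of Schweizer (1996) and Delbaen and Schachermayer (1996). Its density satisfies the reverse Hölder inequality of order two; see Delbaen, Monat, Schachermayer, Schweizer and Stricker (1997), and Černý and Kallsen (2007) for the general structure of the problem. This improves to some order $2+\varepsilon$ (Doléans-Dade and Meyer (1979), Kazamaki (1994)). Delbaen and Tang (2010) derive $L^q$ estimates for linear equations from such inequalities. These results do not identify the order at which moments become infinite. The estimates of Meng and Yang (2021) for forward-backward systems require weak coupling in the diffusion coefficient, which the hedging problem does not have.

Several authors have constructed examples with poor integrability. Lü, Wang and Zhang (2017) and Sun, Xiong and Yong (2021) give linear-quadratic problems in which $\Lambda(\cdot)$ is unbounded. Frei, Mocha and Westray (2012) use Brownian exit times to build pricing densities with infinite moments, but their market price of risk is unbounded. The moment explosions of Andersen and Piterbarg (2007) come from unbounded volatility. We know of no earlier determination of a finite tail index for the VMM, or for efficient wealth, in a market with bounded parameters.

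We study the Markovian factor model from the last part of Lim's paper, with one added feature. At fixed *review dates*, the market enters one of two regimes according to the sign of a *score* computed from the factor. One may think of a policy decision taken at a scheduled meeting. We allow any finite number of stocks, factors and reviews, as well as state-dependent correlations. The coefficients in each regime are smooth and bounded, and the factor is uniformly elliptic.

Our main result, Theorem 4.1, gives the tail index of the VMM in each such market by the formula in the abstract. The index is finite exactly when there is a threshold point at which the regime affects $p(\cdot)$ and the score is partly, but not fully, spanned by the stocks. Thus the power tail is absent in the complete market ($\rho=1$). It is also absent when the factor is driven by untraded noise alone ($\rho=0$), which is the case treated by partial differential equations (PDEs) in Lim (2004). At intermediate correlations, an arbitrarily small nonzero jump produces it.

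The mechanism can be described informally. At time $\tau$ before a review, and within distance $\sqrt\tau$ of the threshold, the investor's position per unit of shortfall is of order $\tau^{-1/2}$. Each halving of $\tau$ therefore multiplies the shortfall by a random factor of order one. The chance of staying near the threshold decreases geometrically with the number of halvings. These two effects together give a power law.

The proof has two parts. We first show that, up to a bounded error, $\Lambda(\cdot)/p(\cdot)$ is the gradient of an explicit one-dimensional profile. The profile is obtained by the power transformation of Zariphopoulou (2001) and Hobson (2004). We then build supermartingales and submartingales from trigonometric functions of this profile. This use of a cosine follows the classical treatment of Brownian exit times; see Burkholder (1977) and Lemma 1.3 of Kazamaki (1994).

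The paper is organized as follows. Section 2 describes the market and the investment problems. Section 3 analyzes the SRE near a review date. The main theorem is proved in Section 4. Section 5 gives its consequences for hedging and for efficient portfolios, together with an explicit example, and Section 6 concludes. Standard facts on parabolic equations and one technical estimate are in the Appendix.

## 2 Problem formulation

### Notation

Let $\bar W=(W,B)$ be a standard Brownian motion in $\mathbb R^m\times\mathbb R^d$, with augmented filtration $\{\mathcal F_t\}$. Vectors in $\mathbb R^{m+d}$ are split accordingly, as in $\zeta=(\zeta_1,\zeta_2)$. We use the following notation.

- A prime denotes transposition, and $\|\cdot\|_q$ is the norm of $L^q(\mathcal F_T)$.
- $L^2_{\mathcal F}$ is the space of progressively measurable processes with $E\int_0^T|\cdot|^2dt<\infty$.
- $C_b^\infty$ is the class of smooth functions which are bounded together with each of their derivatives.
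- $\Phi$ is the standard normal distribution function.
- $C$ and $\delta$ are finite positive constants which may change from line to line.

### Market model

There is a bond with price $P_0(t)=\exp\int_0^t r(s)ds$. There are $m$ stocks, driven by $W$, with appreciation rates $\mu(\cdot)$ and volatility matrix $\sigma(\cdot)$. The market price of risk is $\theta=\sigma^{-1}(\mu-r\mathbf 1)$. An admissible portfolio is a process $\psi(\cdot)\in L^2_{\mathcal F}$ of amounts held in the stocks. It produces the wealth

$$
dx(t)=r(t)x(t)\,dt+\psi(t)'\sigma(t)\big(dW(t)+\theta(t)\,dt\big),\qquad x(0)=x_0. \tag{1}
$$

**Assumption (A1):** The processes $r,\mu,\sigma$ are bounded and progressively measurable, and $\sigma\sigma'\ge\delta I$.

Fix dates $0=t_0<t_1<\dots<t_N<t_{N+1}=T$. The *regime* during $[t_j,t_{j+1})$ is a word $i\in\{+,-\}^j$, which records the outcomes of the first $j$ reviews. The initial regime is the empty word. In regime $i$, the factor $y(t)\in\mathbb R^n$ and the parameters are given by

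$$
\begin{cases}
dy(t)=\alpha_i(t,y(t))\,dt+\beta_i(t,y(t))\,d\bar W(t),\\
r(t)=r_i(t,y(t)),\qquad \theta(t)=\theta_i(t,y(t)).
\end{cases} \tag{2}
$$

The factor is continuous and starts from a given point $y_0$. We split the matrix $\beta_i=(\beta_{i,1},\beta_{i,2})$ into the blocks which multiply $dW$ and $dB$.

If $j<N$, the regime changes at time $t_{j+1}$. It becomes $i+$ if the score $s_i(y(t_{j+1}))$ is positive, and $i-$ otherwise. The *threshold* is the set $\Sigma_i=\{y:s_i(y)=0\}$.

**Assumption (A2):** The parameters have the form (2). The functions $\alpha_i,\beta_i,r_i,\theta_i$ belong to $C_b^\infty([t_j,t_{j+1}]\times\mathbb R^n)$, and $\beta_i\beta_i'\ge\delta I$. Each score belongs to $C_b^\infty(\mathbb R^n)$ and satisfies $|s_i|+|\nabla s_i|\ge\delta$ and $\Sigma_i\neq\emptyset$.

Hyperplanes and spheres are examples of thresholds, with scores such as $\tanh(y_1)$ and $\tanh(|y|^2-1)$. Within each period the factor has a jointly continuous, strictly positive transition density (Friedman (1964), Chapters 1 and 2). Each score takes both signs and each threshold is Lebesgue-null. Consequently every regime occurs with positive probability, and almost surely no score vanishes at its review date.

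For $y\in\Sigma_i$ we define

$$
\rho_i(y)=\frac{|\beta_{i,1}(t_{j+1},y)'\nabla s_i(y)|}{|\beta_i(t_{j+1},y)'\nabla s_i(y)|}\in[0,1]. \tag{3}
$$

This is the largest instantaneous correlation between the score and a portfolio of stocks.

### Investment problems

**Problem 1:** Quadratic hedging. Given $x_0$ and $\xi\in L^2(\mathcal F_T)$, minimize $E[\xi-x(T)]^2$.

**Problem 2:** Mean-variance portfolio selection. Given $x_0$ and $c$, minimize $\operatorname{Var}x(T)$ subject to $Ex(T)=c$. A minimizer is called *efficient*, and its terminal wealth is denoted by $x_c(T)$.

These problems are governed by the SRE

$$
dp=\Big\{(|\theta|^2-2r)p+2\theta'\Lambda_1+\frac{|\Lambda_1|^2}{p}\Big\}dt+\Lambda'd\bar W,\qquad p(T)=1, \tag{4}
$$

and, with $\zeta:=\Lambda/p$, by the linear backward stochastic differential equation (BSDE)

$$
dh=\{rh+\theta'\eta_1-\zeta_2'\eta_2\}\,dt+\eta'd\bar W,\qquad h(T)=\xi. \tag{5}
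$$

Define the state price density $\varphi(\cdot)$ by

$$
d\varphi=\varphi\,\{-r\,dt-\theta'dW+\zeta_2'dB\},\qquad\varphi(0)=1. \tag{6}
$$

We use the following results of Lim (2004) and Kohlmann and Tang (2002).

**Proposition 2.1** *Suppose that (A1) holds.*

1. *Equation (4) has a unique solution for which $p>0$, both $p$ and $1/p$ are bounded, and $\Lambda\in L^2_{\mathcal F}$.*
2. *The process $P_0\varphi$ is a square-integrable martingale. It is the density process of the VMM.*
3. *For $\xi\in L^2(\mathcal F_T)$, equation (5) has a unique solution with $\sup_t|h(t)|\in L^2$ and $\eta\in L^2_{\mathcal F}$. Moreover, $\varphi(t)h(t)=E[\varphi(T)\xi\mid\mathcal F_t]$.*
4. *Problem 1 has a unique optimal portfolio, and the optimal cost is*

$$
p(0)(h(0)-x_0)^2+E\int_0^Tp(t)|\eta_2(t)|^2dt. \tag{7}
$$

Since $P_0(T)$ is bounded above and away from zero, $\varphi(T)$ and the density of the VMM have the same tail index.

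## 3 Partial differential equations

We look for a solution of (4) of the form $p(t)=\exp u_i(t,y(t))$ in regime $i$. The index $i$ is dropped when there is no ambiguity. Let $\mathcal A=\alpha'\nabla+\frac12\operatorname{tr}(\beta\beta'\nabla^2)$. The equation for $u$ is

$$
\begin{cases}
\partial_tu+\mathcal Au=\mathcal H(t,y,\beta'\nabla u),\\
\mathcal H(t,y,\zeta):=|\theta|^2-2r+2\theta'\zeta_1+\tfrac12|\zeta_1|^2-\tfrac12|\zeta_2|^2 .
\end{cases} \tag{8}
$$

In the last period we impose $u_i(T,\cdot)=0$. Theorem A.1 then gives a solution in $C_b^\infty$.

We proceed by backward induction. Fix a word $i$ of length $j<N$, and suppose that the two functions $u_\pm:=u_{i\pm}(t_{j+1},\cdot)$ have been constructed and belong to $C_b^\infty$. The terminal data for $u_i$ are $u_+$ on $\{s>0\}$ and $u_-$ on $\{s<0\}$. Their jump is

$$
\Delta_i(y):=u_+(y)-u_-(y). \tag{9}
$$

### The profile at a threshold

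Put $\bar t=t_{j+1}$ and $\tau=\bar t-t$. Define

$$
D=|\beta(\bar t,\cdot)'\nabla s|^2+s^2,\qquad \tilde s=\frac{s}{\sqrt D},\qquad w=\frac{|\beta_1(\bar t,\cdot)'\nabla s|^2}{D},
$$

$$
z(t,y)=\frac{\tilde s(y)}{\sqrt\tau},\qquad \gamma(t,y)=\beta(t,y)'\nabla\tilde s(y).
$$

By (A2) we have $D\ge\delta$, so $\tilde s$ and $w$ belong to $C_b^\infty$. Also $0\le w\le1$, and $w=\rho_i^2$ on $\Sigma_i$.

In what follows, $O(\cdot)$ is uniform on $[t_j,\bar t)\times\mathbb R^n$. Since $\nabla\tilde s=\nabla s/\sqrt D+O(|s|)$ and $|s|\le C\sqrt\tau|z|$,

$$
|\gamma_1|^2=w+O\big(\sqrt\tau(1+|z|)\big),\qquad |\gamma_2|^2=1-w+O\big(\sqrt\tau(1+|z|)\big). \tag{10}
$$

We call $G(z,y)$ a *profile* if $G(z,y)=K(\Phi(z),y)$ for some $K\in C_b^\infty([0,1]\times\mathbb R^n)$. For a profile, $G_z$ and $G_{zz}$ are $O(e^{-z^2/4})$. Hence, in any product containing $G_z$ or $G_{zz}$, the errors in (10) may be replaced by $O(\sqrt\tau)$.

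**Lemma 3.1** *Let $G$ be a profile and let $g(t,y)=G(z(t,y),y)$. Then*

$$
\beta'\nabla g=\frac{G_z}{\sqrt\tau}\,\gamma+O(1),\qquad
\partial_tg+\mathcal Ag=\frac{G_{zz}+zG_z}{2\tau}+O(\tau^{-1/2}).
$$

**Proof:** We have $\nabla z=\tau^{-1/2}\nabla\tilde s$ and $\partial_tz=z/(2\tau)$. This gives the first formula, and also $\partial_tg=zG_z/(2\tau)$. The only term of $\mathcal Ag$ containing two factors of $\nabla z$ is $G_{zz}|\gamma|^2/(2\tau)$. All the others are $O(\tau^{-1/2})$. Finally, $G_{zz}(|\gamma|^2-1)=O(\sqrt\tau)$ by (10). ∎

With $a=1-2w(y)$ and $\Delta=\Delta_i(y)$, define

$$
l(z,y)=\frac1a\log\Big(e^{a\Delta/2}\Phi(z)+e^{-a\Delta/2}\Phi(-z)\Big). \tag{11}
$$

The logarithm vanishes at $a=0$. The right side therefore extends smoothly to $a=0$, where it equals $\Delta(\Phi(z)-\frac12)$, and so $l$ is a profile.

As $z$ runs from $-\infty$ to $\infty$, $l$ moves monotonically from $-\Delta/2$ to $\Delta/2$. If $\Delta\ne0$, then $l_z$ never vanishes. The identity $\Phi''+z\Phi'=0$ gives

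$$
l_{zz}+zl_z=(2w-1)\,l_z^2. \tag{12}
$$

Our approximate solution of (8) is

$$
\hat u(t,y)=\tfrac12\big(u_+(y)+u_-(y)\big)+l(z(t,y),y).
$$

**Proposition 3.1** *Suppose that (A1)-(A2) hold. Then (8) has a solution $u=u_i$ on $[t_j,\bar t)\times\mathbb R^n$ which belongs to $C_b^\infty([t_j,t]\times\mathbb R^n)$ for every $t<\bar t$ and satisfies*

$$
u=\hat u+O(\sqrt\tau),\qquad \beta'\nabla u=\frac{l_z}{\sqrt\tau}\,\gamma+O(1). \tag{13}
$$

**Proof:** By Lemma 3.1, (10) and (12), both $\partial_t\hat u+\mathcal A\hat u$ and $\mathcal H(t,y,\beta'\nabla\hat u)$ equal

$$
\frac{(2w-1)l_z^2}{2\tau}+O(\tau^{-1/2}).
$$

So $\hat u$ solves (8) with an error $O(\tau^{-1/2})$.

For small $\varepsilon>0$, let $u^\varepsilon\in C_b^\infty$ solve (8) on $[t_j,\bar t-\varepsilon]$ with terminal value $\hat u(\bar t-\varepsilon,\cdot)$. It exists by Theorem A.1. The difference $u^\varepsilon-\hat u$ solves a linear parabolic equation with bounded coefficients and no zero-order term. Its terminal value is zero, and its source term is bounded by $C\tau^{-1/2}$. The maximum principle gives

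$$
|u^\varepsilon-\hat u|\le2C\sqrt\tau,
$$

with $C$ independent of $\varepsilon$.

By the interior estimates of Theorem A.1, a subsequence of $u^\varepsilon$ converges locally uniformly, with all derivatives, to a solution $u$. This solution has the stated smoothness, and $v:=u-\hat u=O(\sqrt\tau)$.

It remains to bound $\nabla v$. Since $\nabla\hat u=O(\tau^{-1/2})$,

$$
|\partial_tv+\mathcal Av|\le C\big\{\tau^{-1/2}(1+|\nabla v|)+|\nabla v|^2\big\}.
$$

Fix a point $(t^0,y^0)$ and let $\tau_0=\bar t-t^0$. For $0\le t\le\frac12$ and $|y|\le1$, put

$$
\tilde v(t,y)=\tau_0^{-1/2}\,v\big(t^0+\tau_0t,\;y^0+\sqrt{\tau_0}\,y\big).
$$

Then $|\tilde v|\le C$ and

$$
\big|\partial_t\tilde v+\tfrac12\operatorname{tr}(A\nabla^2\tilde v)\big|\le C(1+|\nabla\tilde v|^2),
$$

where $A$ is $\beta\beta'$ in the rescaled variables. These constants, and the ellipticity and Lipschitz constants of $A$, do not depend on $(t^0,y^0)$. Theorem A.2 gives $|\nabla v(t^0,y^0)|=|\nabla\tilde v(0,0)|\le C$. The second part of (13) now follows from Lemma 3.1. ∎

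In particular $u_i(t_j,\cdot)\in C_b^\infty$, which completes the induction.

**Proposition 3.2** *Suppose that (A1)-(A2) hold. In regime $i$, the solution of (4) is given by*

$$
p(t)=\exp u_i(t,y(t)),\qquad \zeta(t)=(\beta_i'\nabla u_i)(t,y(t)).
$$

*Moreover, for all stopping times $S_1\le S_2\le T$,*

$$
E\Big[\int_{S_1}^T|\zeta|^2dt\,\Big|\,\mathcal F_{S_1}\Big]\le C,\qquad
E\Big[\Big(\log\frac{\varphi(S_2)}{\varphi(S_1)}\Big)^2\,\Big|\,\mathcal F_{S_1}\Big]\le C. \tag{14}
$$

**Proof:** Define $p$ and $\zeta$ by the formulas in the statement, and let $\Lambda=p\zeta$. Then $p$ and $1/p$ are bounded. Itô's formula and (8) give (4) between review dates.

At a review date the score is almost surely nonzero. Along almost every path, therefore, $|z|$ tends to infinity at the rate $\tau^{-1/2}$. By (13), $p$ is continuous at the review date and $\zeta$ stays bounded along the path. Hence (4) holds on $[0,T]$.

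The drift of $p^2$ equals $2|p\theta+\Lambda_1|^2-4rp^2+|\Lambda|^2$. Since $p$ is bounded, localization gives the first bound in (14). In particular $\Lambda\in L^2_{\mathcal F}$, so $(p,\Lambda)$ is the solution described in Proposition 2.1.

The first bound in (14) implies $E[(\int_{S_1}^T|\zeta|^2dt)^2\mid\mathcal F_{S_1}]\le2C^2$, by the energy inequality. The second bound follows from this and the exponential formula for (6). ∎

## 4 The tail index

With $\rho_i$ and $\Delta_i$ given by (3) and (9), define

$$
q^*:=\inf_i\ \inf_{y\in\Sigma_i}\left\{1+\frac{\sqrt{1+4\pi^2/\Delta_i(y)^2}}{2\rho_i(y)\sqrt{1-\rho_i(y)^2}}\right\}. \tag{15}
$$

Here $i$ ranges over the words of length less than $N$. The expression in braces is read as $+\infty$ if $\Delta_i(y)=0$ or $\rho_i(y)\in\{0,1\}$. We set $q^*=\infty$ if $N=0$. The jumps are bounded and $2\rho\sqrt{1-\rho^2}\le1$, so $q^*>2$.

**Theorem 4.1** *Suppose that (A1)-(A2) hold.*

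1. *If $2-q^*<q<q^*$, there is a constant $C$ such that, for all stopping times $S_1\le S_2\le T$,*

$$
E[\varphi(S_2)^q\mid\mathcal F_{S_1}]\le C\varphi(S_1)^q. \tag{16}
$$

2. *The two tails of $\varphi(T)$ satisfy*

$$
\lim_{\lambda\to\infty}\frac{\log\mathbb P(\varphi(T)>\lambda)}{\log\lambda}=-q^*,\qquad
\lim_{\lambda\to\infty}\frac{\log\mathbb P(\varphi(T)<1/\lambda)}{\log\lambda}=-(q^*-2). \tag{17}
$$

The drift of the factor, the curvature of the thresholds, the spacing of the reviews and the levels of $r$ and $\theta$ influence $q^*$ only through the pairs $(\Delta_i,\rho_i)$. The index is determined by the worst such pair, however unlikely it is that the factor comes near the corresponding point.

The proof is based on one calculation, which we give first. We then use it with two different test functions.

### Preliminaries

Fix $q\in\mathbb R$ and a word $i$ of length $j<N$. We work on the time interval $[t_j,\bar t)$ and on the event that the regime is $i$. Define the following functions of $y$:

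$$
b=\tfrac12+(q-1)(1-w),\qquad \omega^2=(q-1)^2w(1-w)-\tfrac14. \tag{18}
$$

We allow $\omega^2$ to be negative. The function $\cos(\omega l)$ is an entire function of $\omega^2l^2$, so it is real and smooth in all cases. At a point of $\Sigma_i$, the inequality $\omega^2\Delta^2>\pi^2$ holds exactly when $1+|q-1|$ exceeds the expression in braces in (15).

**Lemma 4.1** *Let $f(l,y)$ belong to $C_b^\infty(J\times\mathbb R^n)$ for every compact interval $J$. Evaluate $b$, $\omega^2$, $l$ and $f$ along the path of the factor. Then the drift of $\varphi^qe^{-bl}f$ is*

$$
\varphi^q\Big\{\frac{l_z^2}{2\tau}\,e^{-bl}\big(f_{ll}+\omega^2f\big)+O(\tau^{-1/2})\Big\}.
$$

**Proof:** Let $F=e^{-bl}f$. Then $G(z,y)=F(l(z,y),y)$ is a profile. Let $g$ be the corresponding function in Lemma 3.1. By (6) and Itô's formula, the drift of $\varphi^qg$ divided by $\varphi^q$ is

$$
\partial_tg+\mathcal Ag-q\theta'\beta_1'\nabla g+q\zeta_2'\beta_2'\nabla g+\Big\{\tfrac12q(q-1)\big(|\theta|^2+|\zeta_2|^2\big)-qr\Big\}g.
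$$

Lemma 3.1, (10) and (13) reduce this to

$$
\frac1{2\tau}\Big\{G_{zz}+zG_z+2q(1-w)\,l_zG_z+q(q-1)(1-w)\,l_z^2G\Big\}+O(\tau^{-1/2}).
$$

By (12), the expression in braces equals

$$
l_z^2\,\big\{F_{ll}+2bF_l+q(q-1)(1-w)F\big\}.
$$

Substituting $F=e^{-bl}f$ and using $q(q-1)(1-w)-b^2=\omega^2$ gives the result. ∎

### Finite moments

**Proposition 4.1** *Suppose that (A1)-(A2) hold and $|q-1|<q^*-1$. Then (16) holds.*

**Proof:** Fix a word $i$ of length $j<N$. We first show that $\omega^2\Delta^2$ stays below $\pi^2$ near $\Sigma_i$.

If $q^*<\infty$, choose $\vartheta\in(0,1)$ with $(q-1)^2\le\vartheta(q^*-1)^2$. By (15), on $\Sigma_i$,

$$
(q^*-1)^2\Delta^2w(1-w)\le\pi^2+\Delta^2/4 .
$$

It follows that $\omega^2\Delta^2\le\vartheta\pi^2$ on $\Sigma_i$. If $q^*=\infty$, then $\Delta^2w(1-w)=0$ on $\Sigma_i$, and the same bound holds for any $\vartheta\in(0,1)$.

The function $\omega^2\Delta^2$ is Lipschitz. By following the gradient of $s$ and using (A2), we see that $\operatorname{dist}(y,\Sigma_i)\le C|s(y)|$ when $|s(y)|$ is small. Hence there are $\varepsilon>0$ and $\vartheta_1\in(0,1)$ such that $\omega^2\Delta^2\le\vartheta_1\pi^2$ on $\{|s|\le\varepsilon\}$. Since $|l|\le|\Delta|/2$, on this set we have

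$$
\cos(\omega l)\ge\cos\big(\sqrt{\vartheta_1}\,\pi/2\big)>0 .
$$

Choose $\chi\in C_b^\infty(\mathbb R^n)$ with values in $[0,1]$, equal to one where $|s|\le\varepsilon/2$ and to zero where $|s|\ge\varepsilon$. Put

$$
f=\chi\cos(\omega l)+1-\chi .
$$

Along the path, $g=e^{-bl}f$ lies between two positive constants. Also $f_{ll}+\omega^2f=\omega^2(1-\chi)$. This vanishes unless $|s|\ge\varepsilon/2$, and in that region $l_z^2/\tau$ is bounded.

By Lemma 4.1, the drift of $\varphi^qg$ is at most $C\tau^{-1/2}\varphi^qg$. Therefore $e^{2C\sqrt\tau}\varphi^qg$ is a positive local supermartingale on $[t_j,\bar t)$. Optional stopping and Fatou's lemma give (16) for stopping times with values in $[t_j,t_{j+1}]$.

In the last period $\zeta$ is bounded, so (16) holds there as well. The general case follows by conditioning successively at the times $(S_1\vee t_j)\wedge S_2$, for $j=0,\dots,N+1$. ∎

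### Lower bounds for the tails

**Proposition 4.2** *Suppose that (A1)-(A2) hold and $|q-1|>q^*-1$. Then*

$$
\liminf_{\lambda\to\infty}\frac{\log\mathbb P(\varphi(T)^q>\lambda)}{\log\lambda}\ge-1 .
$$

**Proof:** By (15), there are a word $i$, of length $j$ say, and a point $y^*\in\Sigma_i$ such that $\Delta(y^*)\ne0$ and

$$
\omega_0:=\omega(y^*)>\frac{\pi}{|\Delta(y^*)|}.
$$

*Step 1: a submartingale.* Let $f(l)=\cos(\omega_0l)+\varepsilon_0$. Take $\varepsilon_0\in(0,1)$ so small that the first positive zero $l_*$ of $f$ is less than $|\Delta(y^*)|/2$. Note that

$$
f_{ll}+\omega^2f=\omega_0^2\varepsilon_0+(\omega^2-\omega_0^2)f .
$$

We can therefore choose $\varepsilon>0$ such that, on the ball $\mathcal B=\{|y-y^*|\le\varepsilon\}$,

$$
f_{ll}+\omega^2f\ge\tfrac12\omega_0^2\varepsilon_0,\qquad \tfrac12|\Delta(y)|\ge l_*+\varepsilon .
$$

The set of pairs $(z,y)$ with $y\in\mathcal B$ and $|l(z,y)|\le l_*$ is compact, and $l_z$ does not vanish on it. While the process is in this set, Lemma 4.1 shows that the drift of $\varphi^qe^{-bl}f$ is at least

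$$
\varphi^q\big(\delta\tau^{-1}-C\tau^{-1/2}\big).
$$

This is nonnegative once $\tau$ is small enough.

*Step 2: reaching the threshold.* For large $\lambda$, let $t_\lambda=\bar t-(\log\lambda)^{-2}$. Let $A_\lambda$ be the event that, at time $t_\lambda$, the regime is $i$, $|y-y^*|\le\varepsilon/2$ and $|l|\le l_*/2$. We claim that

$$
\mathbb P(A_\lambda)\ge\delta/\log\lambda. \tag{19}
$$

Choose $z^*$ with $l(z^*,y^*)=0$. For a small fixed $\varepsilon_1>0$, the last two conditions defining $A_\lambda$ hold whenever

$$
|y-y^*|\le\varepsilon_1,\qquad |\tilde s(y)-z^*\sqrt\tau|\le\varepsilon_1\sqrt\tau,
$$

where $\sqrt\tau=1/\log\lambda$. Since $\nabla\tilde s(y^*)\ne0$, this set of points $y$ has Lebesgue measure at least $\delta\sqrt\tau$.

For some $R$, the event that the regime at time $t_j$ is $i$ and $|y(t_j)|\le R$ has positive probability. On this event, the transition density from $(t_j,y(t_j))$ to $(t_\lambda,y)$ is bounded below, uniformly for $y\in\mathcal B$ and large $\lambda$. This proves (19).

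*Step 3: growth before the review.* On $A_\lambda$, let $S$ be the first time after $t_\lambda$ at which one of the following occurs:

- (a) $|l|=l_*$;
- (b) $|y(t)-y^*|=\varepsilon$;
- (c) $(\varphi(t)/\varphi(t_\lambda))^q=\lambda$.

If the factor stays in $\mathcal B$, then $|l|$ tends to $|\Delta(y(\bar t))|/2>l_*$ as $t\uparrow\bar t$. Hence $S<\bar t$ almost surely on $A_\lambda$.

By Step 1, the process

$$
Z(t)=\big(\varphi(t)/\varphi(t_\lambda)\big)^qe^{-bl}f(l),
$$

stopped at $S$, is a submartingale with values in $[0,C\lambda]$. It starts above a constant $\delta>0$, and $Z(S)=0$ in case (a). Thus, on $A_\lambda$,

$$
\delta\le C\lambda\,\big\{\mathbb P(\text{(b) holds at }S\mid\mathcal F_{t_\lambda})+\mathbb P(\text{(c) holds at }S\mid\mathcal F_{t_\lambda})\big\}.
$$

In case (b), the factor has moved a distance at least $\varepsilon/2$ in time at most $(\log\lambda)^{-2}$. Its coefficients are bounded, so the exponential martingale inequality bounds the first probability by $C\exp\{-\delta(\log\lambda)^2\}$. This is $o(1/\lambda)$. For large $\lambda$ we conclude that

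$$
\mathbb P(\text{(c) holds at }S\mid\mathcal F_{t_\lambda})\ge\delta/\lambda\qquad\text{on }A_\lambda. \tag{20}
$$

*Step 4: the intervals $[0,t_\lambda]$ and $[S,T]$.* Fix $\varepsilon_2\in(0,1)$. By (14) and Chebyshev's inequality,

$$
\mathbb P\big(\varphi(t_\lambda)^q<\lambda^{-\varepsilon_2}\big)\le C(\varepsilon_2\log\lambda)^{-2}.
$$

Removing this event from $A_\lambda$ preserves (19) for large $\lambda$, with a smaller constant.

Again by (14), there is $\delta>0$ such that $\mathbb P(\varphi(T)^q>\delta\varphi(S)^q\mid\mathcal F_S)\ge\frac12$. Combining these two facts with (20), we obtain

$$
\mathbb P\big(\varphi(T)^q>\delta\lambda^{1-\varepsilon_2}\big)\ge\frac{\delta}{\lambda\log\lambda}
$$

for all large $\lambda$. The lower limit in the statement is therefore at least $-1/(1-\varepsilon_2)$. Now let $\varepsilon_2\downarrow0$. ∎

**Proof of Theorem 4.1:** Part 1 is Proposition 4.1. Apply Markov's inequality to (16) with $S_1=0$ and $S_2=T$, and let $q\uparrow q^*$ and $q\downarrow2-q^*$. This shows that the two upper limits in (17) are at most $-q^*$ and $-(q^*-2)$. If $q^*=\infty$, there is nothing more to prove.

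If $q^*<\infty$, Proposition 4.2 shows that the first lower limit is at least $-q$ for every $q>q^*$. It also shows that the second is at least $-|q|$ for every $q<2-q^*$. ∎

## 5 Computations

Let $\mathcal G\subset L^2(\mathcal F_T)$ be the space of terminal wealths attainable from $x_0=0$. It is closed, because Problem 1 always has a solution. Let $\Pi$ be the orthogonal projection onto $\mathcal G$.

Write $(h^\xi,\eta^\xi)$ for the solution of (5), which depends linearly on $\xi$. Polarizing (7) with $x_0=0$ gives, for $\xi,\chi\in L^2(\mathcal F_T)$,

$$
E[(\xi-\Pi\xi)\chi]=p(0)h^\xi(0)h^\chi(0)+E\int_0^Tp\,(\eta_2^\xi)'\eta_2^\chi\,dt. \tag{21}
$$

For $\xi=P_0(T)$ we have $(h^\xi,\eta^\xi)=(P_0,0)$. Since $h^\chi(0)=E[\varphi(T)\chi]$, equation (21) shows that

$$
P_0(T)-\Pi P_0(T)=p(0)\varphi(T). \tag{22}
$$

The terminal wealths attainable from $x_0$ therefore form the set $x_0p(0)\varphi(T)+\mathcal G$, and $\varphi(T)$ is orthogonal to $\mathcal G$.

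We write $q_*=q^*/(q^*-1)$, with $q_*=1$ if $q^*=\infty$.

### Quadratic hedging:

**Theorem 5.1** *Suppose that (A1)-(A2) hold, and let $x(T)$ be the optimal terminal wealth in Problem 1.*

1. *If $q_*<q<q^*$, then for all $x_0$ and all $\xi\in L^2\cap L^q$,*

$$
\|x(T)\|_q\le C(|x_0|+\|\xi\|_q). \tag{23}
$$

2. *If $q^*<q<\infty$, there is a bounded claim for which $x(T)\notin L^q$.*
3. *If $1\le q<q_*$, then (23) fails for every $C$, even for $x_0=0$ and bounded claims.*

**Proof:** By the preceding remarks, $x(T)=x_0p(0)\varphi(T)+\Pi\xi$.

Let $q_*<q<q^*$, and let $\bar q$ be the conjugate exponent of $q$. Both $q$ and $\bar q$ exceed $q_*$. For bounded $\chi$, equation (21), Hölder's inequality and Lemma A.1 give

$$
|E[(\xi-\Pi\xi)\chi]|\le C\|\xi\|_q\|\chi\|_{\bar q}.
$$

Hence $\|\Pi\xi\|_q\le C\|\xi\|_q$. Since $\varphi(T)\in L^q$ by Theorem 4.1, part 1 follows.

For part 2, take $x_0=0$ and $\xi=P_0(T)$, and use (22) and (17).

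For part 3, suppose that (23) holds for bounded claims. Then

$$
|E[\xi\,\Pi P_0(T)]|=|E[P_0(T)\,\Pi\xi]|\le C\|\xi\|_q
$$

for all bounded $\xi$. Hence $\Pi P_0(T)\in L^{\bar q}$. Since $\bar q>q^*$, this contradicts (22) and (17). ∎

### Mean-variance portfolio selection:

Every $g\in\mathcal G$ satisfies $Eg=E[g\,\Pi1]$. Problem 2 is therefore feasible for every $c$ exactly when $\Pi1\ne0$.

**Theorem 5.2** *Suppose that (A1)-(A2) hold and that Problem 2 is feasible for every $c$.*

1. *Every efficient portfolio satisfies $E|x_c(T)|^q<\infty$ for $0<q<q^*$.*
2. *Let $x_0\ne0$. For all values of $c$ with at most one exception, $E|x_c(T)|^q=\infty$ for every $q>q^*$.*
3. *If $r(\cdot)$ is deterministic and $c>x_0P_0(T)$, then $x_c(T)$ is bounded above and*

$$
\lim_{\lambda\to\infty}\frac{\log\mathbb P(x_c(T)<-\lambda)}{\log\lambda}=-q^* .
$$

**Proof:** Problem 2 amounts to minimizing $\|g\|_2$ over $g\in\mathcal G$ with $E[g\,\Pi1]$ prescribed. The minimizer is a multiple of $\Pi1$. Thus

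$$
x_c(T)=x_0p(0)\varphi(T)+k\,\Pi1,
$$

where $k$ is a strictly increasing affine function of $c$. Part 1 follows from Theorems 4.1 and 5.1.

Suppose that two different values of $c$ gave finite moments of orders greater than $q^*$. Eliminating $\Pi1$ would then give $\varphi(T)\in L^q$ for some $q>q^*$. This contradicts (17) and proves part 2.

If $r$ is deterministic, (22) gives $\Pi1=1-p(0)\varphi(T)/P_0(T)$. Therefore

$$
x_c(T)=k-\big(k-x_0P_0(T)\big)\frac{p(0)}{P_0(T)}\,\varphi(T). \tag{24}
$$

Taking expectations gives $c-x_0P_0(T)=(k-x_0P_0(T))\,\|\Pi1\|_2^2$. So $k>x_0P_0(T)$, and part 3 follows from (24) and (17). ∎

### An example:

Take one stock, one factor and one review, with $r=0$ and

$$
y(t)=y_0+\rho W(t)+\sqrt{1-\rho^2}\,B(t),\qquad0<\rho<1 .
$$

Let $\theta=0$ before $t_1$. After $t_1$, let $\theta=\kappa_\pm$ according to the sign of $y(t_1)$, where $0\le\kappa_+<\kappa_-$. Then $u_\pm=-\kappa_\pm^2(T-t_1)$, so that

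$$
\Delta=(\kappa_-^2-\kappa_+^2)(T-t_1),\qquad q^*=1+\frac{\sqrt{1+4\pi^2/\Delta^2}}{2\rho\sqrt{1-\rho^2}} .
$$

**Proposition 5.1** *In this example, $\lambda^{q^*}\mathbb P(\varphi(T)>\lambda)$ converges to a finite positive limit as $\lambda\to\infty$. The same is true of $\lambda^{q^*}\mathbb P(x_c(T)<-\lambda)$ for every $c>x_0$.*

**Proof:** Take $z=y/\sqrt\tau$ and $w=\rho^2$. Then $\hat u$ solves (8) exactly, so $p(t)=\exp\hat u(t,y(t))$ before $t_1$. The calculation in Lemma 4.1 also holds with no error term.

Let $0<q<q^*$, and let $b$ and $\omega$ be the constants given by (18). Define

$$
F_\pm(l)=e^{b(\pm\Delta/2-l)}\,\frac{\sin\big(\omega(\Delta/2\pm l)\big)}{\sin(\omega\Delta)},
$$

where the ratio is extended by continuity to $\omega=0$. The processes $\varphi^qF_\pm(l)$ are local martingales on $[0,t_1]$. They are uniformly integrable, by (16) with a slightly larger exponent.

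At time $t_1$, $F_\pm(l)$ is the indicator of the regime $\pm$. After $t_1$, the ratio $\varphi(T)/\varphi(t_1)$ is conditionally lognormal. Writing $l_0\in(-\Delta/2,\Delta/2)$ for the initial value of $l$, we get

$$
M(q):=E\varphi(T)^q=\sum_\pm F_\pm(l_0)\exp\big\{\tfrac12q(q-1)\kappa_\pm^2(T-t_1)\big\}. \tag{25}
$$

The right side is even in $\omega$, so it extends to a meromorphic function of $q$. It agrees with $E\varphi(T)^q$ on the strip $0<\operatorname{Re}q<q^*$. Poles can occur only where $\omega\Delta$ is a nonzero multiple of $\pi$, so all of them are real.

The first positive pole is $q^*$, and it is simple. Because $\sin(\pi(\frac12\pm l_0/\Delta))>0$, we have $M(q)\sim R/(q^*-q)$ near $q^*$ for some $R>0$.

In any vertical strip, $|\operatorname{Im}\omega|\sim\rho\sqrt{1-\rho^2}\,|\operatorname{Im}q|$ as $|\operatorname{Im}q|\to\infty$. The ratios of sines therefore decay exponentially, while the other factors in (25) remain bounded. We may thus start from the inversion formula

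$$
\mathbb P(\varphi(T)>\lambda)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}q=1}M(q)\,\lambda^{-q}\,\frac{dq}{q}
$$

and move the line of integration just beyond $q^*$. This gives

$$
\mathbb P(\varphi(T)>\lambda)=\frac{R}{q^*}\lambda^{-q^*}+O(\lambda^{-q^*-\varepsilon})
$$

for some $\varepsilon>0$.

Since $\varphi(T)$ is not constant, $\Pi1\ne0$ and every $c$ is feasible. The assertion about $x_c(T)$ follows from (24). ∎

For $\rho^2=\frac12$, the index is $1+\sqrt{1+4\pi^2/\Delta^2}$. This takes every value in $(2,\infty)$ as $\Delta$ varies. For $c>x_0$, efficient wealth then has infinite kurtosis exactly when $\Delta\ge\pi/\sqrt2$. Its skewness is $-\infty$ exactly when $\Delta\ge2\pi/\sqrt3$. With annual Sharpe ratios $\kappa_+=0$ and $\kappa_-=0.5$, these levels are reached when the regime lasts about 8.9 and 14.5 years, respectively.

## 6 Conclusion

We have determined the tail index of the VMM in factor markets with smooth bounded coefficients, a uniformly elliptic factor and finitely many scheduled regime reviews. The index depends on two quantities evaluated on the thresholds: the jump in the logarithm of the solution of the SRE, and the correlation between the score and the stocks. It fixes the range of $L^q$ spaces in which quadratic hedging is bounded, apart from the endpoints. When the interest rate is deterministic, it is also the index of the loss tail of every efficient portfolio that earns more than the bond on average. Bounded parameters therefore do not guarantee that an efficient portfolio has a finite moment of any given order above two.

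Some questions are not settled here. Outside the example, we identify the tail only on a logarithmic scale, and we do not decide whether the moment of order $q^*$ is finite. For a random interest rate, we find the critical moment of efficient wealth but do not separate gains from losses. Finally, our thresholds are smooth. At a point where several thresholds meet, the profile is no longer one-dimensional, and we expect (15) to need modification.

# Appendix

### Parabolic equations:

The next two results are special cases of Ladyzhenskaya, Solonnikov and Ural'ceva (1968), Chapter V, Theorems 3.1 and 8.1, combined with the Schauder estimates of Chapter IV. We state them with time reversed.

**Theorem A.1** *Let $A\ge\delta I$ be a symmetric matrix function in $C_b^\infty([t^0,t^1]\times\mathbb R^n)$. Let $H(t,y,\cdot)$ be a polynomial of degree at most two with coefficients in $C_b^\infty$. For terminal data in $C_b^\infty$, the equation*

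$$
\partial_tv+\tfrac12\operatorname{tr}(A\nabla^2v)=H(t,y,\nabla v)
$$

*has a solution in $C_b^\infty$. On $[t^0,t^1-\varepsilon]\times\mathbb R^n$, each derivative of $v$ is bounded by a constant which depends only on its order, $\varepsilon$, the coefficients and $\sup|v|$.*

**Theorem A.2** *Let $v$ and the symmetric matrix function $A$ be smooth on $[0,\frac12]\times\{|y|\le1\}$. Suppose that, for some constant $K$,*

$$
K^{-1}I\le A\le KI,\qquad|\nabla A|\le K,\qquad|v|\le K,
$$

$$
\big|\partial_tv+\tfrac12\operatorname{tr}(A\nabla^2v)\big|\le K(1+|\nabla v|^2).
$$

*Then $|\nabla v(0,0)|$ is bounded by a constant which depends only on $K$ and $n$.*

### Technical results:

The following estimate is a standard consequence of a reverse Hölder inequality; compare Delbaen and Tang (2010). We include a proof in order to keep track of the exponent.

**Lemma A.1** *Suppose that (A1)-(A2) hold and $q_*<q<\infty$. For $\xi\in L^2\cap L^q$, the solution of (5) satisfies*

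$$
\Big\|\sup_t|h(t)|\Big\|_q+\Big\|\Big(\int_0^T|\eta|^2dt\Big)^{1/2}\Big\|_q\le C\|\xi\|_q .
$$

**Proof:** Choose $q_1\in(q_*,q)$. Its conjugate exponent is less than $q^*$. Proposition 2.1, Hölder's inequality and (16) give

$$
|h(t)|\le C\,E[|\xi|^{q_1}\mid\mathcal F_t]^{1/q_1}.
$$

By Doob's inequality, $\bar h:=\sup_t|h(t)|$ satisfies $\|\bar h\|_q\le C\|\xi\|_q$.

Lemma 1.4 of Delbaen and Tang (2010) states that, for $1<q<\infty$, a continuous adapted process $h$ and a continuous BMO martingale $L$,

$$
\Big\|\Big(\int_0^Th^2\,d\langle L\rangle\Big)^{1/2}\Big\|_q\le C\,\|L\|_{BMO}\,\|\bar h\|_q .
$$

By (14), this applies to $L=\int\zeta_2'dB$.

Let $S\le T$ be a stopping time for which $V:=\int_0^S|\eta|^2dt$ is bounded. Itô's formula for $h^2$ and Young's inequality give

$$
V\le C\bar h^2+C\int_0^Th^2|\zeta_2|^2dt+C\Big|\int_0^Sh\,\eta'd\bar W\Big| .
$$

Raise this to the power $q/2$ and take expectations. The Burkholder-Davis-Gundy and Cauchy-Schwarz inequalities give

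$$
EV^{q/2}\le C\,E\bar h^q+C\,(E\bar h^q)^{1/2}\,(EV^{q/2})^{1/2}.
$$

Hence $EV^{q/2}\le C\,E\bar h^q$. The result follows by letting $S$ increase to $T$. ∎

## References

- Andersen, L.B.G. and Piterbarg, V.V. (2007). Moment explosions in stochastic volatility models. *Finance Stoch.* **11** 29–50.
- Burkholder, D.L. (1977). Exit times of Brownian motion, harmonic majorization, and Hardy spaces. *Adv. Math.* **26** 182–205.
- Černý, A. and Kallsen, J. (2007). On the structure of general mean-variance hedging strategies. *Ann. Probab.* **35** 1479–1531.
- Delbaen, F., Monat, P., Schachermayer, W., Schweizer, M. and Stricker, C. (1997). Weighted norm inequalities and hedging in incomplete markets. *Finance Stoch.* **1** 181–227.
- Delbaen, F. and Schachermayer, W. (1996). The variance-optimal martingale measure for continuous processes. *Bernoulli* **2** 81–105.
- Delbaen, F. and Tang, S. (2010). Harmonic analysis of stochastic equations and backward stochastic differential equations. *Probab. Theory Related Fields* **146** 291–336. Numbering as in arXiv:0801.3505.
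- Doléans-Dade, C. and Meyer, P.A. (1979). Inégalités de normes avec poids. *Séminaire de Probabilités XIII*, Lecture Notes in Math. **721** 313–331.
- Frei, C., Mocha, M. and Westray, N. (2012). BSDEs in utility maximization with BMO market price of risk. *Stochastic Process. Appl.* **122** 2486–2519.
- Friedman, A. (1964). *Partial Differential Equations of Parabolic Type*. Prentice-Hall, Englewood Cliffs.
- Hobson, D. (2004). Stochastic volatility models, correlation, and the $q$-optimal measure. *Math. Finance* **14** 537–556.
- Kazamaki, N. (1994). *Continuous Exponential Martingales and BMO*. Lecture Notes in Math. **1579**, Springer, Berlin.
- Kohlmann, M. and Tang, S. (2002). Global adapted solution of one-dimensional backward stochastic Riccati equations, with application to the mean-variance hedging. *Stochastic Process. Appl.* **97** 255–288.
- Ladyzhenskaya, O.A., Solonnikov, V.A. and Ural'ceva, N.N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. American Mathematical Society, Providence.
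- Lim, A.E.B. (2004). Quadratic hedging and mean-variance portfolio selection with random parameters in an incomplete market. *Math. Oper. Res.* **29** 132–161. We follow the preprint of 1 August 2001.
- Lim, A.E.B. and Zhou, X.Y. (2002). Mean-variance portfolio selection with random parameters in a complete market. *Math. Oper. Res.* **27** 101–120.
- Lü, Q., Wang, T. and Zhang, X. (2017). Characterization of optimal feedback for stochastic linear quadratic control problems. *Probab. Uncertain. Quant. Risk* **2**. arXiv:1602.08995.
- Meng, Q. and Yang, S. (2021). $L^p$ estimations of fully coupled FBSDEs. arXiv:2110.10910.
- Schweizer, M. (1996). Approximation pricing and the variance-optimal martingale measure. *Ann. Probab.* **24** 206–236.
- Sun, J., Xiong, J. and Yong, J. (2021). Indefinite stochastic linear-quadratic optimal control problems with random coefficients: closed-loop representation of open-loop optimal controls. *Ann. Appl. Probab.* **31** 460–499.
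- Zariphopoulou, T. (2001). A solution approach to valuation with unhedgeable risks. *Finance Stoch.* **5** 61–82.
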